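# Learning in the $C^*$-Order: RKHM Kernel Machines Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised learning in reproducing kernel Hilbert $C^*$-module (RKHM) enlarges the algebra in which predictions are made and compares losses in the order of that algebra. We determine which hypothesis classes can be learned in this way at a polynomial rate that does not depend on the size of the algebra. For a bounded class of scalar functions, extended to matrices by functional calculus, three properties are equivalent: some algorithm attains such a rate; RKHM ridge regression attains such a rate; and the class is a completely bounded Schur multiplier on a Schatten class $S_q$ with $q>2$. At the rate $n^{-1/2}$, the answer is exact. For every class of matrix-valued functions, the minimax excess risk for exchangeable data, multiplied by $\sqrt n$, converges to $2E\gamma$. Here $E$ bounds the labels and $\gamma$ is the radius of the smallest RKHM ball containing the class. Thus, the exponential statistical advantages of sparse models and neural networks over kernel methods do not survive noncommutative enlargement.

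## 1 INTRODUCTION

Kernel methods are not universal learners of scalar functions. Many learnable classes have no good embedding in a reproducing kernel Hilbert space (RKHS) (Ben-David et al., 2002; Kamath et al., 2020). For example, $N$ bounded orthonormal functions can be learned from $O(\log N)$ samples, whereas every kernel method needs $\Omega(N)$ samples (see Hsu, 2025). Such separations are a standard explanation of the success of sparse models and neural networks.

Hashimoto et al. (2023a) proposed supervised learning in RKHM. Their framework has two distinctive features. The data algebra is enlarged to a noncommutative one, and the loss is minimized in the order of that algebra. They obtained a generalization bound in trace, which grows with the size of the matrices. Subsequent work reduced the dependence on the size by using the operator norm, and presented this reduction as a principal benefit of $C^*$-algebras (Hashimoto et al., 2023b, 2024). These results are upper bounds for particular models. They do not tell us what else can be learned in the framework, or whether anything is lost by using kernels.

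In this paper, we answer both questions for guarantees that are independent of the size of the enlarged algebra. We allow an arbitrary hypothesis class and an arbitrary learner. Our main contributions are:

- We show that if any algorithm learns the enlargements of a bounded scalar class from i.i.d. samples at a polynomial rate, then so does RKHM ridge regression, with a kernel computed from the unlabeled inputs (Theorem 4.2).
- We characterize these classes by Schur multipliers (Theorem 4.2). The VC dimension is no longer the right invariant. Thresholds are learnable at a polynomial rate, but homogeneous half-spaces in $\mathbb R^3$ are not.
- We find the exact minimax constant at the rate $n^{-1/2}$ for every class of matrix-valued functions and exchangeable data. It is attained by the estimator of Hashimoto et al. (2023a) with a single fixed kernel (Theorem 4.3).

The main work is in the lower bounds. An inequality in the $C^*$-order must hold in all directions for one linear prediction. We construct labels and a hidden direction in which no learner predicts better than zero, although one hypothesis is strongly correlated with the labels. The theorem of Marcus et al. (2015) then shows that such instances arise whenever the Schur multiplier condition fails.

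Section 2 reviews RKHMs and Schur multipliers, and Section 3 defines the enlargement of a class. Section 4 states the results. We compare them with existing methods in Section 5 and conclude in Section 6. The proofs are in the appendix.

## 2 PRELIMINARIES

Let $M_d=\mathbb C^{d\times d}$ and $\mathcal A=M_d$. We write $|a|^2=a^*a$, and $a\le b$ if $b-a$ is positive. Inner products are linear in the second variable. A finite family of vectors is *Bessel* if $\sum_i h_ih_i^*\le I$. Throughout, $\mathcal F$ is a nonempty class of functions from a nonempty set $\mathcal X$ to $\mathcal A$.

### 2.1 Reproducing Kernel Hilbert $C^*$-Module

A map $k:\mathcal X\times\mathcal X\to\mathcal A$ is a positive definite kernel if $\mathbf G_X=[k(x_s,x_t)]_{s,t}\ge0$ for every finite list $X=(x_t)_t$. Put $\phi(x)=k(\cdot,x)$. The RKHM $\mathcal M_k$ is the completion of the sums $\sum_t\phi(x_t)c_t$, $c_t\in\mathcal A$, for the inner product $\langle\phi(x)c,\phi(x')c'\rangle_k=c^*k(x,x')c'$. Its norm is $\|f\|_k=\|\langle f,f\rangle_k\|^{1/2}$, and $f(x)=\langle\phi(x),f\rangle_k$.

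We denote the block column $[f(x_t)]_t$ by $f_X$. The usual membership criterion for RKHSs has the following form.

**Lemma 2.1.** *A function $f$ belongs to the unit ball of $\mathcal M_k$ if and only if $f_Xf_X^*\le\mathbf G_X$ for every finite list $X$.*

**Definition 2.2 (RKHM radius).** Let $\gamma(\mathcal F)\in[0,\infty]$ be the infimum of $\sup_x\|k(x,x)\|^{1/2}$ over all kernels $k$ for which the unit ball of $\mathcal M_k$ contains $\mathcal F$.

After rescaling, $\gamma(\mathcal F)$ is the least possible value of the factor $B\sqrt D$ in the bound of Hashimoto et al. (2023a), where $\|f\|_k\le B$ and $\|k(x,x)\|\le D$. Semidefinite duality gives a certificate for a large radius.

**Lemma 2.3.** *The infimum is attained when it is finite. If $0<\Gamma<\gamma(\mathcal F)$, there are a finite set $X\subseteq\mathcal X$ and finitely many $f_i\in\mathcal F$, unit vectors $\xi_i\in\mathbb C^d$, and vectors $u_i\in(\mathbb C^d)^X$ such that*
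$$\sum_i u_iu_i^*=\bigoplus_{x\in X}\rho_x,\qquad \sum_{x}\operatorname{tr}\rho_x=1,\qquad \sum_i|\langle u_i,(f_i)_X\xi_i\rangle|^2>\Gamma^2 .$$

### 2.2 Schur Multipliers

Let $\|\cdot\|_q$ be the norm of the Schatten class $S_q$, and let $1/q+1/q'=1$.

**Definition 2.4.** Let $d=1$. For finite lists $(x_s)$ in $\mathcal X$ and $(f_i)$ in $\mathcal F$, with repetitions allowed, put $F=[f_i(x_s)]_{s,i}$. Let $\mu_q(\mathcal F)$ be the supremum, over these lists, of the norm on $S_q$ of the map $[h_{si}]\mapsto[F_{si}h_{si}]$.

Since repetitions are allowed, $\mu_q$ is a completely bounded multiplier norm. The bilinear form
$$\Lambda_F(\mathbf b,\mathbf h)=\sum_{s,i}F_{si}b_{si}h_{si}$$
is symmetric, and $\mu_q$ is the best constant in $|\Lambda_F(\mathbf b,\mathbf h)|\le\mu_q\|\mathbf b\|_{q'}\|\mathbf h\|_q$. Hence $\mu_q=\mu_{q'}$. We have $\mu_2(\mathcal F)=\sup_{f,x}|f(x)|$. A theorem of Grothendieck gives $\mu_\infty(\mathcal F)=\gamma(\mathcal F)$ (see Pisier, 2001, Chapter 5).

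## 3 ENLARGING A HYPOTHESIS CLASS

We extend $\mathcal F$ from $\mathcal A$ to the larger algebra $\mathcal A\otimes M_p$.

**Definition 3.1.** An *evaluation* on a finite-dimensional Hilbert space $L$ is a map
$$\pi(f)=\sum_s f(x_s)\otimes P_s ,$$
where $x_s\in\mathcal X$ and the $P_s$ are mutually orthogonal projections with sum $I_L$. A *level-$p$ input* is a pair $z=(a,\pi)$ of a contraction $a\in\mathcal A\otimes M_p$ and an evaluation $\pi$ on $\mathbb C^p$. The *enlargement* of $\mathcal F$ is
$$\mathcal F^{(p)}=\{(a,\pi)\mapsto a\,\pi(f)\,w\ \mid\ f\in\mathcal F,\ w\in\mathcal A\otimes M_p,\ \|w\|\le1\}.$$

The factor $a$ is a known read-out. The factor $w$ is a trainable coefficient acting from the right, as coefficients do in an RKHM.

**Example 3.2.** If $d=1$ and $\mathcal X\subseteq\mathbb C$, an evaluation is the functional calculus of a normal matrix $x$ with spectrum in $\mathcal X$. The hypotheses are then $a f(x)w$. For circulant $x$, this is how activation functions act in the convolutional model of Hashimoto et al. (2023a, Section 5.1). For a graph Laplacian $x$, it is a spectral graph filter. Noncommutativity enters because different samples may have different eigenbases.

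RKHM balls are stable under enlargement.

**Lemma 3.3.** *If the unit ball of $\mathcal M_k$ contains $\mathcal F$, then $\mathcal F^{(p)}$ is contained in the unit ball associated with the kernel*
$$k^{(p)}(z,z')=a\Big(\sum_{s,s'}k(x_s,x'_{s'})\otimes P_sP'_{s'}\Big)a'^* .$$
*In particular, $\gamma(\mathcal F^{(p)})\le\gamma(\mathcal F)$.*

## 4 SUPERVISED LEARNING IN THE $C^*$-ORDER

### 4.1 Problem Setting

Let $(z_1,y_1),\ldots,(z_n,y_n)$ be random level-$p$ inputs with labels $y_t\in\mathcal A\otimes M_p$, $\|y_t\|\le E$. To avoid measurability conditions, we consider finitely supported laws. A *learner* is any map that receives the first $n-1$ pairs and $z_n$ and returns $\hat y\in\mathcal A\otimes M_p$. It need not be efficient or use a hypothesis in the class. Randomization does not help, since $|\cdot|^2$ is convex in the order.

**Definition 4.1.** The *excess risk* of a learner for a family of laws is the least $\varepsilon\ge0$ such that, for every law in the family,
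$$\mathbb E|\hat y-y_n|^2\le\mathbb E|g(z_n)-y_n|^2+\varepsilon I\qquad\text{for all }g\in\mathcal F^{(p)}.\tag{1}$$
Take the infimum over learners and then the supremum over $p$. We denote the result by $\mathcal E^{\rm iid}_n(\mathcal F,E)$ for i.i.d. laws and by $\mathcal E_n^{\rm ex}(\mathcal F,E)$ for exchangeable laws.

Exchangeable laws include random orderings of a fixed data set. Clearly $\mathcal E_n^{\rm iid}\le\mathcal E_n^{\rm ex}$.

Let $k$ be a kernel on the inputs with $\|k(z,z)\|\le D$. RKHM ridge regression (Hashimoto et al., 2023a) minimizes $\sum_{t<n}|g(z_t)-y_t|^2+\lambda\langle g,g\rangle_k$. Its prediction is
$$\hat y=[k(z_n,z_t)]_{t<n}\big([k(z_s,z_t)]_{s,t<n}+\lambda I\big)^{-1}[y_t]_{t<n}.\tag{2}$$
We set $\lambda=2E\sqrt{Dn}$, and $\hat y=0$ if $D=0$.

*Adaptive ridge regression* uses (2) with a kernel on the set $Z=\{z_1,\ldots,z_n\}$ that attains $D=\gamma(\mathcal F^{(p)}|_Z)^2$. This kernel is chosen as a function of $Z$ alone, without the labels.

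### 4.2 Main Results

**Theorem 4.2 (Universality).** *Let $d=1$, $E=1$, and $|f|\le1$ for all $f\in\mathcal F$. The following are equivalent.*

*(a) $\mathcal E_n^{\rm iid}(\mathcal F,1)=O(n^{-\alpha})$ for some $\alpha>0$.*

*(b) $\mu_q(\mathcal F)<\infty$ for some $q\in(2,\infty)$.*

*(c) For some $\alpha'>0$, adaptive ridge regression has excess risk $O(n^{-\alpha'})$ for exchangeable laws, uniformly in $p$.*

*More precisely, suppose that $M\ge1$ and $\mathcal E_n^{\rm iid}(\mathcal F,1)\le(M/n)^\alpha$ for all $n$. Let $0<\tau<\alpha/(2+2\alpha)$ and $1/q=1/2-\tau$. Then $\mu_q(\mathcal F)\le CM^\tau$, and adaptive ridge regression has excess risk at most $C(M^2/n)^{\tau/2}$. The constant $C$ depends only on $\alpha$ and $\tau$.*

Thus, replacing the best learner by a kernel machine changes the exponent and at most squares the sample size $M$ at which learning begins. In scalar learning, the loss can be exponential.

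**Theorem 4.3 (Exact minimax constant).** *For every $d$, every $\mathcal F$, and every $E>0$,*
$$\lim_{n\to\infty}\sqrt n\,\mathcal E_n^{\rm ex}(\mathcal F,E)=2E\,\gamma(\mathcal F)\quad\text{in }[0,\infty].$$
*If $\gamma(\mathcal F)<\infty$ and $k$ attains it, ridge regression with $k^{(p)}$ attains this limit. For i.i.d. laws,*
$$\tfrac12\gamma(\mathcal F)\le\sup_{n\ge1,\ E>0}\frac{\sqrt n}{E}\,\mathcal E_n^{\rm iid}(\mathcal F,E)\le3\gamma(\mathcal F).$$

In particular, a class admits a dimension-free bound $CE/\sqrt n$ for all $n$ and $E$ if and only if it lies in a ball of an RKHM with a bounded kernel.

**Remark 4.4.** The size $p$ of our hard instances is at least exponential in $n$. The theorems concern bounds that are independent of $p$, as is required for the algebra of operators on an infinite-dimensional Hilbert space. They do not exclude better bounds that contain a factor $\log p$.

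### 4.3 Generalization Bound

Let
$$\gamma^{(n)}(\mathcal F)=\sup\{\gamma(\mathcal F^{(p)}|_Z)\mid p\ge1,\ Z\text{ is a set of at most }n\text{ level-}p\text{ inputs}\}.$$
The first estimate adapts the leave-one-out analysis of scalar ridge regression (Forster and Warmuth, 2002; Zhang, 2003).

**Proposition 4.5.** *If the unit ball of the RKHM contains $\mathcal F^{(p)}$, the predictor (2) has excess risk at most*
$$2E\sqrt{D/n}+D/(4n)$$
*for exchangeable laws. Adaptive ridge regression satisfies the same bound with $D=\gamma^{(n)}(\mathcal F)^2$.*

The multiplier norm controls the radius on any $n$ inputs, however large the matrices are.

**Proposition 4.6.** *If $d=1$, $0<\tau<1/2$, and $1/q=1/2-\tau$, then $\gamma^{(n)}(\mathcal F)\le\mu_q(\mathcal F)\,n^{(1-\tau)/2}$.*

### 4.4 Lower Bound

The obstruction to learning is a configuration in which different hypotheses send many orthogonal directions into one small space.

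**Definition 4.7 (Fan).** A *fan* of order $N$ and rank $r$ consists of the following objects, where $j\in\mathbb Z/N\mathbb Z$ and $l\in\{1,\ldots,r\}$:

- an evaluation $\pi$ on $L$ and a contraction $a:\mathbb C^d\otimes L\to\mathbb C^r$;
- functions $f_{jl}\in\mathcal F$, vectors $\xi_{jl}\in\mathbb C^d$ of norm at most one, and a Bessel family $(h_{jl})_{j,l}$ in $L$;
- for each $j$, an orthonormal basis $(\eta_{jl})_l$ of $\mathbb C^r$.

Put $o_{jl}=a\pi(f_{jl})(\xi_{jl}\otimes h_{jl})$. The *amplitude* and the *energy* of the fan are
$$\beta=\frac1{Nr}\sum_{j,l}\operatorname{Re}\langle\eta_{jl},o_{jl}\rangle,\qquad \nu=\frac1{Nr}\sum_{j,l}\|o_{jl}\|^2 .$$
Let $\beta_N(\mathcal F)$ be the supremum of the amplitudes of fans of order $N$.

**Proposition 4.8.** *Given a fan of order $N$ and an integer $m\ge N$, put*
$$\Delta=\frac{2E\beta\sqrt{N(m-N+1)}-N\nu}{m}.$$
*Then $\mathcal E_m^{\rm ex}(\mathcal F,E)\ge\Delta$, and $\mathcal E_n^{\rm iid}(\mathcal F,E)\ge\Delta-E^2(n-1)/m$ for every $n$.*

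The proposition rests on the following construction, which does not depend on $\mathcal F$.

**Lemma 4.9.** *Let $m\ge N$. There are finite-dimensional Hilbert spaces $K=\bigoplus_{j\in\mathbb Z/N\mathbb Z}K_j$ and $K'$, with $\dim K'\le\dim K$, and fixed contractions $V_{tj}:K_j\to K'$, $1\le t\le m$, with the following property. On a finite probability space, there are contractions $Y_t:K\to K'$, a uniform index $J$, and unit vectors $v\in K$, $\psi\in K_J$, and $u_t\in K'$ such that, for every $t$,*
$$Y_tv=\sqrt{\frac{m-N+1}{m}}\,u_t,\qquad V_{tJ}\psi=\sqrt{\frac Nm}\,u_t,\qquad \mathbb E\big[u_tv^*\mid(Y_s)_{s\ne t}\big]=0 .$$

By the first two identities, the $J$th of $N$ fixed predictors is aligned with every label. By the third, no linear operator computed from the other labels is correlated with $Y_t$ on $v$.

It remains to find fans. Rank one suffices for Theorem 4.3, whereas the proof of Theorem 4.2 uses arbitrary ranks.

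**Lemma 4.10.** *If $0<\Gamma<\gamma(\mathcal F)$, then for all sufficiently large $N$ there is a fan of order $N$ with $\beta=\Gamma/\sqrt N$ and $\nu=\Gamma^2/N$.*

**Proposition 4.11.** *If $d=1$, $0<\tau<1/2$, and $1/q=1/2-\tau$, then*
$$\mu_q(\mathcal F)\le64\sum_{\ell\ge0}2^{\ell\tau}\beta_{2^\ell}(\mathcal F).$$

## 5 CONNECTION WITH EXISTING METHODS

### 5.1 Connection with Sparse Models and Neural Networks

Let $\mathcal F=\{f_1,\ldots,f_N\}$ consist of scalar functions bounded by one and orthonormal for a finitely supported probability measure $P$. Suppose first that the inputs, the labels, and $w$ are confined to circulant matrices. The Fourier transform splits the problem into $p$ scalar problems. The usual Rademacher bound then gives excess risk $O(\sqrt{\log(2N)/n})$ for every $p$.

For full matrix algebras, take $L=L^2(P)$, let $\pi$ act by multiplication, let $a$ be integration, and put $h_j=\overline{f_j}$. This is a rank-one fan with $\beta=\nu=1$. Proposition 4.8 with $m=2N$ gives
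$$\mathcal E_n^{\rm iid}(\mathcal F,1)\ge\frac12-\frac{n-1}{2N}.$$
Every learner therefore needs $\Omega(N)$ samples to reach excess risk $1/4$. Ridge regression reaches it with $O(N)$ samples, using the enlargement of the kernel $\sum_jf_j(x)\overline{f_j(x')}$.

In particular, every class containing the parities on $\{-1,1\}^s$ needs $\Omega(2^s)$ samples. This includes two-layer ReLU networks with $O(s)$ units and weights of size $O(s)$, whose scalar sample complexity is polynomial in $s$. For parities, the fan is the query of Bernstein and Vazirani (1997) run backwards.

### 5.2 Connection with VC Theory

For the thresholds $x\mapsto1_{\{x\ge c\}}$ on $\mathbb R$, the multipliers in Definition 2.4 are restrictions of the triangular truncation. This map is bounded on $S_q$ for $1<q<\infty$ (Gohberg and Krein, 1970), but not in the operator norm (Kwapień and Pełczyński, 1970). Thus, thresholds lie in no RKHM ball with a bounded kernel. Nevertheless, Propositions 4.5 and 4.6 give the dimension-free rate $O(n^{-\alpha})$ for every $\alpha<1/4$.

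Now consider the half-spaces $x\mapsto1_{\{\langle x,c\rangle>0\}}$ in $\mathbb R^3$. Parcet et al. (2023, Corollary 1.7) proved that this symbol, on the product of two unit spheres, is an unbounded Schur multiplier on $S_q$ for every $q\in(1,\infty)\setminus\{2\}$.

It follows that $\mu_q=\infty$. Indeed, average the symbol over the cells of a finite product partition. The result is an average of matrices $F$ from Definition 2.4 with repeated rows and columns, so its multiplier norm is at most $\mu_q$. This bound passes to the almost everywhere limit as the partitions are refined.

By Theorem 4.2, no algorithm learns the enlargements of this class at a dimension-free polynomial rate, although its VC dimension is three.

### 5.3 Connection with Optimality Results for Linear Methods

Donoho et al. (1990) showed that linear estimators are nearly minimax in the Gaussian sequence model for orthosymmetric, quadratically convex classes. Vovk (2006) obtained the leading constant $2EB\sqrt D$ for scalar on-line regression against an RKHS ball. These results assume a quadratic structure on the class. Theorem 4.3 assumes none.

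For $d=1$, the radius $\gamma$ is the factorization norm underlying margin complexity (Linial and Shraibman, 2009). Edmonds et al. (2020) showed that approximate factorization norms characterize noninteractive locally private agnostic learning. Their lower bounds come from restricting access to the data. Our learners see all the data, and the obstruction comes from the order in (1).

Choosing a Gram matrix by semidefinite programming goes back to Lanckriet et al. (2004).

## 6 CONCLUSION

We characterized the bounded scalar classes whose enlargements are learnable in the $C^*$-order at dimension-free polynomial rates, and showed that RKHM ridge regression learns all of them. At the rate $n^{-1/2}$, the RKHM radius determines the minimax constant of every matrix-valued class.

We do not know the optimal exponents in Theorem 4.2, or whether the equivalence of (a) and (c) extends to arbitrarily slow rates. The exact constant is proved for exchangeable laws only. Its value for i.i.d. laws with fixed $E$ remains open.

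# APPENDIX

## A Two Tools

For a contraction $B:W\to W'$, the Halmos dilation
$$\begin{bmatrix}(I-B^*B)^{1/2}&-B^*\\ B&(I-BB^*)^{1/2}\end{bmatrix}\tag{3}$$
is a unitary on $W\oplus W'$.

**Theorem A.1** (Marcus et al., 2015, Theorem 1.4). *Let $\zeta_i$ be finitely many independent, finitely supported random vectors in a finite-dimensional Hilbert space. If $\sum_i\mathbb E\zeta_i\zeta_i^*=I$ and $\mathbb E\|\zeta_i\|^2\le\epsilon$ for all $i$, then $\|\sum_i\zeta_i\zeta_i^*\|\le(1+\sqrt\epsilon)^2$ with positive probability.*

We use the case $\epsilon=1$. It then suffices to assume $\sum_i\mathbb E\zeta_i\zeta_i^*\le I$, since we can add scaled eigenvectors of the defect as deterministic vectors of norm at most one.

## B Proofs

**Proof of Lemma 2.1.** For $g=\sum_t\phi(x_t)c_t$, we have $\langle g,g\rangle_k=\mathbf c^*\mathbf G_X\mathbf c$. If $\|f\|_k\le1$, then $\langle f,g\rangle_k=f_X^*\mathbf c$. The Cauchy–Schwarz inequality for Hilbert modules gives $\mathbf c^*f_Xf_X^*\mathbf c\le\mathbf c^*\mathbf G_X\mathbf c$ for every $\mathbf c$, which is the required inequality.

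Conversely, this inequality makes $T:g\mapsto f_X^*\mathbf c$ a well-defined contractive $\mathcal A$-linear map from $\mathcal M_k$ to $\mathcal A$. The space $\mathcal M_k$ is a Hilbert space under $\operatorname{tr}\langle\cdot,\cdot\rangle_k$. Hence $\operatorname{tr}T(g)=\operatorname{tr}\langle f',g\rangle_k$ for some $f'$. Replacing $g$ by $gc$ for all $c\in\mathcal A$ yields $T=\langle f',\cdot\rangle_k$. Therefore $\|f'\|_k\le1$, and taking $g=\phi(x)$ gives $f'=f$. □

**Proof of Lemma 2.3.** For nonempty finite sets $X$ and $\mathcal F_0\subseteq\mathcal F$, consider the semidefinite program
$$D(X,\mathcal F_0)=\min\{D\mid \mathbf G\ge f_Xf_X^*\ (f\in\mathcal F_0),\ \ \mathbf G_{xx}\le DI\ (x\in X)\}.$$
Let $D_*$ be the supremum of these values. Lemma 2.1 gives $D_*\le\gamma(\mathcal F)^2$.

Suppose $D_*<\infty$. The maps $k:\mathcal X^2\to\{c\in\mathcal A\mid\|c\|\le D_*\}$ form a compact product space. Those satisfying the constraints for $(X,\mathcal F_0)$ with $D=D_*$ form a closed set. It is nonempty, since we can extend an optimal $\mathbf G$ by zero. These closed sets have the finite intersection property. A common element is a kernel admissible in Definition 2.2. Thus $D_*=\gamma(\mathcal F)^2$, and the infimum is attained when finite.

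Now choose $D(X,\mathcal F_0)>\Gamma^2$. The program is strictly feasible, so its value equals
$$\max\Big\{\sum_{f\in\mathcal F_0}\operatorname{tr}(R_ff_Xf_X^*)\ \Big|\ R_f\ge0,\ \sum_fR_f=\bigoplus_x\rho_x,\ \sum_x\operatorname{tr}\rho_x=1\Big\}.$$
Split each optimal $R_f$ into rank-one terms $u_iu_i^*$, with $f_i=f$. Choose a unit vector $\xi_i$ with $|\langle u_i,(f_i)_X\xi_i\rangle|=\|(f_i)_X^*u_i\|$. □

**Proof of Lemma 3.3.** For a finite list $Z$ of inputs $z_t=(a_t,\pi_t)$, write $\pi_t(f)=\sum_{x\in X}f(x)\otimes P_{tx}$ with a common finite set $X$. Let $T$ be the block matrix with entries $T_{tx}=a_t(I\otimes P_{tx})$. The Gram matrix of $k^{(p)}$ is $T(\mathbf G_X\otimes I)T^*$. The hypothesis $g$ determined by $f$ and $w$ satisfies $g_Z=T(f_X\otimes I)w$. Hence $g_Zg_Z^*\le T(\mathbf G_X\otimes I)T^*$, and Lemma 2.1 applies. Finally, $k^{(p)}(z,z)=a(\sum_sk(x_s,x_s)\otimes P_s)a^*$ has norm at most $\sup_x\|k(x,x)\|$. □

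**Proof of Proposition 4.5.** If $D=0$, all hypotheses vanish on the inputs, and there is nothing to prove. Otherwise, fix the data. Let $\mathbf G$ be the Gram matrix of all $n$ inputs, and let $\hat y_t$ be the prediction at $z_t$ from the other pairs. In the adaptive case, the same kernel and $\lambda$ are used for every $t$.

Fix a unit vector $v$. Put $\mathbf y=(y_tv)_t$ and $\mathbf c=(\mathbf G+\lambda I)^{-1}\mathbf y$. Eliminating the coordinates other than $t$ gives $(y_t-\hat y_t)v=S_tc_t$. Here $S_t$ is a Schur complement of $\mathbf G+\lambda I$, so $0\le S_t\le(\lambda+D)I$. Since $\|\lambda\mathbf c\|^2\le\|\mathbf y\|^2\le nE^2$,
$$\sum_t\|(y_t-\hat y_t)v\|^2\le(1+D/\lambda)^2\|\lambda\mathbf c\|^2\le\|\lambda\mathbf c\|^2+E\sqrt{Dn}+D/4 .$$

For $g\in\mathcal F^{(p)}$, Lemma 2.1 gives $(g(z_t)v)_t=\mathbf G^{1/2}\theta$ for some $\theta$ with $\|\theta\|\le1$. For $s\ge0$ and $y\in\mathbb C$,
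$$\frac{\lambda^2|y|^2}{(s+\lambda)^2}\le\frac{\lambda|y|^2}{2s+\lambda}=\min_{\vartheta\in\mathbb C}\Big(|y-\sqrt s\,\vartheta|^2+\frac\lambda2|\vartheta|^2\Big).$$
In an eigenbasis of $\mathbf G$, this gives $\|\lambda\mathbf c\|^2\le\sum_t\|(y_t-g(z_t))v\|^2+\lambda/2$. Since $v$ is arbitrary,
$$\sum_t|\hat y_t-y_t|^2\le\sum_t|g(z_t)-y_t|^2+\big(2E\sqrt{Dn}+D/4\big)I .$$
In the adaptive case, $D\le\gamma^{(n)}(\mathcal F)^2$. Take expectations, use exchangeability, and divide by $n$. □

**Proof of Proposition 4.6.** Let $Z$ consist of the inputs $z_t=(a_t,\pi_t)$. Since the bound increases with $n$, we may assume $|Z|=n$. Let $0<\Gamma<\gamma(\mathcal F^{(p)}|_Z)$. Apply Lemma 2.3 to this $M_p$-valued class. It gives hypotheses determined by $(f_i,w_i)$ and vectors $\xi_i$ and $u_i=(u_i(t))_t$, which we extend by zero to $Z$. There are scalars $\alpha_i$ with $\sum_i|\alpha_i|^2=1$ such that
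$$\sum_i\alpha_i\sum_t\langle u_i(t),a_t\pi_t(f_i)w_i\xi_i\rangle>\Gamma .$$

Let $\mathbf w$ be the matrix with columns $\alpha_iw_i\xi_i$, and let $\mathbf u_t$ have columns $a_t^*u_i(t)$. Let $T_t$ be the map that multiplies the $i$th column of a matrix by $\pi_t(f_i)$. Then
$$\sum_t\operatorname{tr}(\mathbf u_t^*T_t\mathbf w)>\Gamma,\qquad\|\mathbf w\|_2\le1,\qquad\sum_t\|\mathbf u_t\|_2^2\le1,\qquad\mathbf u_s\mathbf u_t^*=0\ \ (s\ne t).$$
In a basis that diagonalizes $\pi_t$, the map $T_t$ is a multiplier from Definition 2.4. The same holds for $\bigoplus_tT_t$ acting on vertically stacked matrices. All these maps have norm at most $\mu_q$ on both $S_q$ and $S_{q'}$.

For a matrix $\mathbf x$ and $\theta\in\mathbb C$, obtain $\mathbf x^{[\theta]}$ by raising the nonzero singular values in its singular value decomposition to the power $\theta$. The function
$$\varphi(\theta)=\sum_t\operatorname{tr}\big((\mathbf u_t^*)^{[1+\theta]}\,T_t\mathbf w^{[1-\theta]}\big)$$
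is entire and bounded on vertical strips. Note that $1-2\tau=2/q$ and $1+2\tau=2/q'$.

If $\operatorname{Re}\theta=2\tau$, then $\|\mathbf w^{[1-\theta]}\|_q\le1$ and $\sum_t\|(\mathbf u_t^*)^{[1+\theta]}\|_{q'}^{q'}\le1$. Hölder's inequality, applied to each trace and then to the sum, gives $|\varphi(\theta)|\le\mu_qn^{1/q}$.

If $\operatorname{Re}\theta=-2\tau$, the vertical stack of $n$ copies of $\mathbf w^{[1-\theta]}$ has $S_{q'}$ norm at most $\sqrt n$. The matrices $(\mathbf u_t^*)^{[1+\theta]}$ have mutually orthogonal ranges. The nonzero singular values of their horizontal concatenation are therefore those of the individual blocks, so its $S_q$ norm is at most one. Using $\bigoplus_tT_t$, we get $|\varphi(\theta)|\le\mu_q\sqrt n$.

By the three lines theorem, $\Gamma<\varphi(0)\le\mu_qn^{1/(2q)+1/4}=\mu_qn^{(1-\tau)/2}$. □

**Proof of Lemma 4.9.** Write $\mathbb Z_N=\mathbb Z/N\mathbb Z$, $[m]=\{1,\ldots,m\}$, and $\omega=\mathrm e^{2\pi\sqrt{-1}/N}$.

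*The fixed objects.* Let $S$ have the orthonormal basis $\{e_j\}_{j\in\mathbb Z_N}\cup\{e'_c\}_{c\in\mathbb Z_N}$. Define a unitary $U$ by
$$Ue_j=\omega^je_j,\qquad Ue'_c=e'_{c+1}.$$
Put $K=S^{\otimes m}$ and $K'=S^{\otimes(m-1)}$. Let $K_j$ be the $\omega^j$-eigenspace of $U^{\otimes m}$. The projection onto it is $Q_j=N^{-1}\sum_c\omega^{-jc}(U^c)^{\otimes m}$.

Let $G_t:K\to K'$ apply the functional $(e'_0)^*$ to the $t$th factor. Since $\langle e'_0,U^ce'_0\rangle=0$ for $c\ne0$, we have $G_tQ_jG_t^*=I/N$. Hence $V_{tj}=\sqrt N\,G_t|_{K_j}$ is a contraction.

*The random objects.* Choose $j_t\in\mathbb Z_N$ and $\sigma_t\in\{-1,1\}$, $t\in[m]$, uniformly and independently. As in additive secret sharing, put $J=\sum_tj_t$. Let $Y_t$ apply $\sigma_te_{j_t}^*$ to the $t$th factor.

For $C\subseteq\mathbb Z_N$ and an injection $\iota:C\to[m]$, put
$$\theta_{\iota,s}=\begin{cases}\sigma_s\omega^{-cj_s}e'_c&\text{if }s=\iota(c),\\ e_{j_s}&\text{if }s\notin\iota(C),\end{cases}\qquad\theta_\iota=\bigotimes_{s\in[m]}\theta_{\iota,s}.$$
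Different injections give orthogonal unit vectors. Define three unit vectors by normalizing the following sums.

- $\psi$ is the sum of $\theta_\iota$ over the $m!/(m-N)!$ injections $\mathbb Z_N\to[m]$.
- $v$ is the sum of $\theta_\iota$ over the $m!/(m-N+1)!$ injections $\mathbb Z_N\setminus\{0\}\to[m]$.
- $u_t^0$ is the sum of $\bigotimes_{s\ne t}\theta_{\iota,s}$ over the $(m-1)!/(m-N)!$ injections $\mathbb Z_N\setminus\{0\}\to[m]\setminus\{t\}$.

Put $u_t=\sigma_tu_t^0$.

*Verification.* We have $Ue_{j_s}=\omega^{j_s}e_{j_s}$ and
$$U(\omega^{-cj_s}e'_c)=\omega^{j_s}\,\omega^{-(c+1)j_s}e'_{c+1}.$$
For $\iota:\mathbb Z_N\to[m]$, it follows that $U^{\otimes m}\theta_\iota=\omega^J\theta_{\iota'}$, where $\iota'(c+1)=\iota(c)$. Thus $\psi\in K_J$.

The map $G_t$ retains exactly the terms of $\psi$ with $\iota(0)=t$, so $G_t\psi=m^{-1/2}u_t$. The map $Y_t$ retains exactly the terms of $v$ whose injection avoids $t$, so $Y_tv=((m-N+1)/m)^{1/2}u_t$. These are the first two identities.

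Finally, condition on $(j_s,\sigma_s)_{s\ne t}$, which fixes $u_t^0$. In every term of $\sigma_tv$, the $t$th factor is either $\sigma_te_{j_t}$ or $\omega^{-cj_t}e'_c$ with $c\ne0$. Both have mean zero, and the other factors are fixed. Hence $u_tv^*=u_t^0(\sigma_tv)^*$ has conditional mean zero. □

**Proof of Proposition 4.8.** We use the objects of Lemma 4.9.

*Inputs.* Put $W=\mathbb C^r\otimes K$ and $W'=L\otimes K'$. Denote standard basis vectors by $\mathsf e_l$. Define $B_t:W\to W'$ by
$$B_t(\mathsf e_l\otimes\zeta)=h_{jl}\otimes V_{tj}\zeta\qquad(\zeta\in K_j).$$
This is the contraction $\bigoplus_{j,l}V_{tj}$ followed by $(\zeta_{jl})\mapsto\sum_{j,l}h_{jl}\otimes\zeta_{jl}$. The latter is a contraction by the Bessel property.

Let $U_t$ be the dilation (3) of $B_t$ on $\mathbb C^p:=W\oplus W'$. Identify $\mathbb C^r\otimes K'$ with a subspace of $\mathbb C^d\otimes\mathbb C^p$, and fix $x_0\in\mathcal X$. Define $z_t=(a_t,\pi_t)$ by
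$$\pi_t(f)=(I_d\otimes U_t)^*\big[(f(x_0)\otimes I_W)\oplus(\pi(f)\otimes I_{K'})\big](I_d\otimes U_t),$$
$$a_t=[\,0,\ a\otimes I_{K'}\,](I_d\otimes U_t).$$
These are deterministic level-$p$ inputs. On $\mathbb C^d\otimes W$, they satisfy
$$a_t\pi_t(f)=(a\pi(f)\otimes I_{K'})(I_d\otimes B_t).$$

*Labels and comparator.* Put $y_t=E\,\mathsf e_1^*\otimes I_r\otimes Y_t$ on $\mathbb C^d\otimes W$, and extend it by zero. Then $\|y_t\|\le E$. Choose $l\in\{1,\ldots,r\}$ uniformly and independently, and set
$$\mathbf v=\mathsf e_1\otimes\eta_{Jl}\otimes v,\qquad\mathbf v'=\xi_{Jl}\otimes\mathsf e_l\otimes\psi,\qquad w=\mathbf v'\mathbf v^* .$$
Let $g\in\mathcal F^{(p)}$ be determined by $f_{Jl}$ and $w$. With $\kappa=\sqrt{(m-N+1)/m}$, we have
$$y_t\mathbf v=E\kappa\,\eta_{Jl}\otimes u_t,\qquad g(z_t)\mathbf v=\sqrt{N/m}\;o_{Jl}\otimes u_t .$$
Since $(J,l)$ is uniform,
$$\mathbb E\|(g(z_t)-y_t)\mathbf v\|^2=E^2\kappa^2-\Delta.\tag{4}$$

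*The learner.* Averaging $y_t\mathbf v\mathbf v^*$ over $l$ gives $E\kappa\,\mathsf e_1^*\otimes(I_r/r)\otimes u_tv^*$. By Lemma 4.9, this has mean zero given $(Y_s)_{s\ne t}$. Therefore every matrix $T$ determined by $(y_s)_{s\ne t}$ satisfies
$$\mathbb E\langle T\mathbf v,y_t\mathbf v\rangle=\mathbb E\operatorname{tr}(T^*y_t\mathbf v\mathbf v^*)=0,$$
and hence
$$\mathbb E\|(T-y_t)\mathbf v\|^2\ge E^2\kappa^2.\tag{5}$$

*Exchangeable laws.* For each outcome of the construction, consider the law of a uniformly random ordering of $(z_t,y_t)_{t\le m}$. Apply (1) with this law and the hypothesis $g$ of that outcome. Evaluate it at the unit vector $\mathbf v$, and average over the outcomes. For each fixed ordering, the prediction at the last index $t$ depends only on $(y_s)_{s\ne t}$. Thus (4) and (5) give $\varepsilon\ge\Delta$.

*I.i.d. laws.* Use instead $n$ independent uniform indices in $[m]$. The test index occurs among the training indices with probability at most $(n-1)/m$. On that event, bound the loss of the learner below by zero. For every other sequence of indices, use (5). This gives $\varepsilon\ge\Delta-E^2(n-1)/m$. □

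**Remark B.1.** The difficulty does not come from the number of parameters in $w$. If $\mathcal F=-\mathcal F$ and we require $w=I$, both lower bounds hold with a factor $1/2$. Replace $W$ by $W\oplus W$, with the labels acting on the first copy and $B_t$ on the second. For an independent uniform sign $\epsilon$, use the function $\epsilon f_{Jl}$ and the vector $(\mathbf v\oplus\epsilon\mathbf v')/\sqrt2$, whose norm is at most one. The additional cross term in the proof of (5) vanishes on averaging over $\epsilon$.

**Proof of Lemma 4.10.** Take the objects of Lemma 2.3. After changing the phases of $\xi_i$, the numbers $c_i=\langle u_i,(f_i)_X\xi_i\rangle$ are nonnegative, and $\sum_ic_i^2>\Gamma^2$.

Let $L=(\mathbb C^d)^X$, and let $\pi$ evaluate at $x$ on the $x$th summand. Put $\rho=\bigoplus_x\rho_x$ and $h_i=\overline{\rho^{-1/2}u_i}$. The inverse is taken on the range of $\rho$, which contains every $u_i$. The family $(h_i)$ is Bessel. The linear functional
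$$a(\xi\otimes h)=\sum_xh(x)^{T}\rho_x^{1/2}\xi$$
has squared norm $\sum_x\operatorname{tr}\rho_x=1$. It satisfies $a\pi(f_i)(\xi_i\otimes h_i)=c_i$.

Let $\beta=\Gamma/\sqrt N$. For each $i$ with $c_i>0$, take $\lfloor c_i^2/\beta^2\rfloor$ copies of the triple $(f_i,\xi_i,(\beta/c_i)h_i)$. The resulting family in $L$ is still Bessel, and every output equals $\beta$. Since $\sum_ic_i^2>\Gamma^2$, there are at least $N$ triples when $N$ is large. Keep $N$ of them, with $r=1$ and $\eta_{j1}=1$. □

The next lemma is used to prove Proposition 4.11.

**Lemma B.2.** *Let $d=1$ and let $F$ be as in Definition 2.4. If $\operatorname{rank}\mathbf b\le r$ and $\operatorname{rank}\mathbf h\le Nr$, then*
$$|\Lambda_F(\mathbf b,\mathbf h)|\le16\,\beta_N(\mathcal F)\,r\sqrt N\,\|\mathbf b\|_\infty\|\mathbf h\|_\infty .$$

**Proof.** Normalize both operator norms to one. Let $\pi(f)=\operatorname{diag}(f(x_s))$, acting on $L$, and let $h_i$ be the columns of $\mathbf h$. Choose $a:L\to\mathbb C^r$ such that $a^*a$ is the projection onto the range of $\overline{\mathbf b}$. Let $b_i$ be the columns of $a\overline{\mathbf b}$. Then
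$$\Lambda_F(\mathbf b,\mathbf h)=\sum_ic_i,\qquad c_i=\langle b_i,a\pi(f_i)h_i\rangle .$$
Both families are Bessel, $\sum_i\|b_i\|^2\le r$, and $\sum_i\|h_i\|^2\le Nr$. These properties persist when we change the phases of $h_i$ and delete indices. Hence we may assume $c_i>0$ for all $i$, and it suffices to bound $c=\sum_ic_i$.

Put $p_i=c_i/c$. For each $j\in\mathbb Z_N$ and $l\le r$, independently draw an index $i$ with probability $p_i$, and set
$$f_{jl}=f_i,\qquad\tilde h_{jl}=\frac{h_i}{\sqrt{Nrp_i}},\qquad\tilde b_{jl}=\frac{b_i}{\sqrt{rp_i}} .$$
For every outcome,
$$\langle\tilde b_{jl},a\pi(f_{jl})\tilde h_{jl}\rangle=\frac{c}{r\sqrt N}.\tag{6}$$

Consider the vectors $\zeta_{jl}=2^{-1/2}\big(\tilde h_{jl}\oplus(\mathsf e_j\otimes\tilde b_{jl})\big)$ in $L\oplus(\mathbb C^N\otimes\mathbb C^r)$. We have $\mathbb E\|\zeta_{jl}\|^2\le1$. The inequality $(x\oplus y)(x\oplus y)^*\le2(xx^*\oplus yy^*)$ gives
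$$\sum_{j,l}\mathbb E\zeta_{jl}\zeta_{jl}^*\le\Big(\sum_ih_ih_i^*\Big)\oplus\Big(I_N\otimes\sum_ib_ib_i^*\Big)\le I.$$
By Theorem A.1, some outcome satisfies $\sum_{j,l}\zeta_{jl}\zeta_{jl}^*\le4I$.

For this outcome, the family $h_{jl}=\tilde h_{jl}/\sqrt8$ is Bessel. For each $j$, the $r\times r$ matrix with columns $\tilde b_{jl}/\sqrt8$ is a contraction. By (3), with the block rows exchanged, it is the upper left corner of a $2r\times2r$ unitary. Let $\eta_{j1},\ldots,\eta_{j,2r}$ be the columns of this unitary.

Regard $a$ as a map into $\mathbb C^r\oplus0\subseteq\mathbb C^{2r}$. Put $\xi_{jl}=1$, and for $l>r$ take $h_{jl}=0$ and any $f_{jl}$. We obtain a fan of order $N$ and rank $2r$. By (6), its amplitude is $c/(16r\sqrt N)$. □

**Proof of Proposition 4.11.** Let $s_1(\mathbf h)\ge s_2(\mathbf h)\ge\cdots$ be the singular values of $\mathbf h$. Write $\mathbf h=\sum_{i\ge0}\mathbf h^i$, where $\mathbf h^i$ is the part of the singular value decomposition with indices in $[2^i,2^{i+1})$. Then $\operatorname{rank}\mathbf h^i\le2^i$ and $\|\mathbf h^i\|_\infty=s_{2^i}(\mathbf h)$. Decompose $\mathbf b=\sum_j\mathbf b^j$ in the same way.

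Put $A_i=2^{i/q}s_{2^i}(\mathbf h)$ and $A'_j=2^{j/q'}s_{2^j}(\mathbf b)$. By monotonicity of the singular values,
$$\sum_iA_i^q\le2\|\mathbf h\|_q^q,\qquad\sum_j(A'_j)^{q'}\le2\|\mathbf b\|_{q'}^{q'} .$$
Since $\Lambda_F$ is symmetric, Lemma B.2 applies both when $i\ge j$ and when $i<j$. It gives
$$|\Lambda_F(\mathbf b^j,\mathbf h^i)|\le16\,\beta_{2^{|i-j|}}\,2^{(i+j)/2}s_{2^j}(\mathbf b)s_{2^i}(\mathbf h)=16\,\beta_{2^{|i-j|}}\,2^{(i-j)\tau}A_iA'_j .$$
For each fixed value of $i-j$, Hölder's inequality bounds the sum of $A_iA'_j$ by $2\|\mathbf h\|_q\|\mathbf b\|_{q'}$. Summing over $i-j\in\mathbb Z$ proves the claim. □

**Proof of Theorem 4.2.**

*(a) implies (b).* The zero predictor has excess risk at most one. Thus (a) gives $M\ge1$ with $\mathcal E_n^{\rm iid}(\mathcal F,1)\le(M/n)^\alpha$ for all $n$.

Consider a fan of order $N$ with amplitude $\beta>0$. Since $|f|\le1$, all its outputs have norm at most one, so $\beta\le1$ and $\nu\le1$. Multiply every $\xi_{jl}$ by $\beta$. The new fan has amplitude $\beta^2$ and energy at most $\beta^2$. Proposition 4.8 with $m=2N$ gives
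$$\beta^2\le2(M/n)^\alpha+(n-1)/N\qquad\text{for all }n.$$
Take $n=\lceil M^{\alpha/(1+\alpha)}N^{1/(1+\alpha)}\rceil$ and put $\delta=\alpha/(2+2\alpha)$. We obtain
$$\beta_N(\mathcal F)\le\min\{1,\sqrt3\,(M/N)^\delta\}.$$
For $0<\tau<\delta$, split the series in Proposition 4.11 at $2^\ell=M$. Both parts are bounded by geometric series, and $\mu_q(\mathcal F)\le C_{\alpha,\tau}M^\tau$.

*(b) implies (c).* On a set $Z$ of at most $n$ inputs, every hypothesis satisfies $g_Zg_Z^*\le nI$. Hence $\gamma^{(n)}(\mathcal F)\le\sqrt n$. By Propositions 4.5 and 4.6, the excess risk of adaptive ridge regression is at most
$$\frac94\,\frac{\gamma^{(n)}(\mathcal F)}{\sqrt n}\le\frac94\,\mu_q(\mathcal F)\,n^{-\tau/2}.$$
Together with the preceding bound on $\mu_q$, this also proves the quantitative statement.

*(c) implies (a).* I.i.d. laws are exchangeable. □

**Proof of Theorem 4.3.** Write $\gamma=\gamma(\mathcal F)$. If $\gamma<\infty$, Lemmas 2.3 and 3.3 and Proposition 4.5 give
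$$\mathcal E_n^{\rm iid}(\mathcal F,E)\le\mathcal E_n^{\rm ex}(\mathcal F,E)\le\frac{2E\gamma}{\sqrt n}+\frac{\gamma^2}{4n},$$
using ridge regression with $k^{(p)}$. If $\gamma\le E\sqrt n$, the right-hand side is at most $3E\gamma/\sqrt n$. Otherwise, the zero predictor has excess risk at most $E^2\le E\gamma/\sqrt n$. This proves both upper bounds and settles the case $\gamma=0$.

Now let $0<\Gamma<\gamma\le\infty$, and fix a fan from Lemma 4.10, of order $N$. For $n\ge N$, Proposition 4.8 gives
$$\mathcal E_n^{\rm ex}(\mathcal F,E)\ge\frac{2E\Gamma\sqrt{n-N+1}-\Gamma^2}{n}.$$
Hence $\liminf_n\sqrt n\,\mathcal E_n^{\rm ex}(\mathcal F,E)\ge2E\Gamma$.

For i.i.d. laws, use the same fan with $m=4n$ and $E=\Gamma/\sqrt n$. Then
$$\frac{\sqrt n}{E}\,\mathcal E_n^{\rm iid}(\mathcal F,E)\ge\frac\Gamma2\Big(\sqrt{\frac{4n-N+1}{n}}-1\Big)\longrightarrow\frac\Gamma2\qquad(n\to\infty).$$
Letting $\Gamma\uparrow\gamma$ proves both lower bounds. □
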